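# An Oracle-Free Proof of the Weighted Conformal Risk Bound for Bounded Monotone Losses, with a Corrected Weight Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ye, Qiu, Zhu and Ladikas bounds the expected loss of a conformally calibrated tail-risk forecast by its target plus a weighted sum of total-variation swap distances. Their proof, like the earlier one of Farinhas et al., uses an oracle threshold that sees the test point. We give a direct proof for bounded, non-increasing, right-continuous losses and fixed weights: hold out each observation in turn and use the calibration constraint at the smallest resulting threshold. This yields the published bound whenever the test weight is largest. For unrestricted weights the bound printed by Ye et al. is false, even for independent and identically distributed data. The same proof supplies the missing term, with the best possible coefficient. We also derive their regime-and-mixing bound, subject to the same correction, without any coupling. Each swap then costs at most three mixing coefficients instead of one per calibration point.

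**Keywords:** conformal risk control; non-exchangeability; total variation; mixing sequences; value-at-risk; expected shortfall

**MSC:** 62G15; 62M10; 91G70

## 1. Introduction

Bank capital for market risk is tied to expected shortfall, which no scoring function identifies in isolation [1]. Ye et al. [2] therefore calibrate a value-at-risk and expected-shortfall forecaster through a surrogate loss that charges for the occurrence and the depth of a breach. They choose an inflation $\widehat\lambda$ by conformal risk control [3]. Their central guarantee, the weighted master bound [2, Theorem 3], is

$$\mathbb E\big[\ell_{\widehat\lambda}(Z_{n+1})\big]\le \alpha+B\sum_{i=1}^n w_i\,d_{\rm TV}\big(P,P^{(i)}\big). \tag{1}$$

Here the loss is monotone with values in $[0,B]$, $\alpha$ is the target, and the $w_i$ are weights. The data have law $P$, and $P^{(i)}$ is their law after observation $i$ is exchanged with the test observation. The exchangeable, regime-drift and heavy-tail bounds of [2] all follow from (1).

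The statement needs one correction. Farinhas et al. [4] proved (1) when no calibration weight exceeds the test weight $w_{n+1}$. Ye et al. omit this condition, and (1) can fail without it. We allow all fixed weights and keep track of $\varepsilon=\max_j w_j-w_{n+1}$.

This paper makes three contributions.

1. **A direct proof of the master bound.** For bounded, non-increasing, right-continuous losses and fixed weights, Theorem 1 proves (1) with an added term $B\varepsilon$, which is zero under the condition of [4]. No oracle is constructed.
2. **A coupling-free proof of the mixing bound.** Under the same assumptions, Proposition 1 gives the principal new result of [2], again with the term $B\varepsilon$. Its mixing cost does not accumulate with the sample size.
3. **Necessity of the correction.** Proposition 2 shows that $B\varepsilon$ cannot be replaced by $cB\varepsilon$ for any universal constant $c<1$.

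Section 2 reviews earlier proofs, Sections 3 and 4 fix the setting, and Section 5 contains the arguments.

## 2. Related Work

### 2.1. Conformal Prediction and Risk Control

Angelopoulos et al. [3] prove exchangeable risk control by comparing the deployed threshold with an oracle fitted to all $n+1$ observations. Barber et al. [5] introduced the weighted swap bound for coverage. Farinhas et al. [4] combine the two ideas, and theirs is the simplest correct proof of (1) known to us. They define a weighted oracle and show that on each swapped sample it lies below the deployed threshold. They then change measure in the oracle's loss and apply the oracle's own constraint.

Held-out losses have also been used before. For symmetric rules, Angelopoulos [6] bounds their average by comparison with the oracle. Bai and Ramdas [7, Lemma 3.1] show that a bound on this average for every sample is equivalent to validity under exchangeability. The uniform-weight case of inequality (6) below is therefore known. Our choice of an extreme index follows the familiar argument for the validity of rank p-values; see Harrison [8] for the weighted form of that fact.

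### 2.2. Weak Dependence

Replacing separated blocks by independent ones, at a cost of one mixing coefficient per cut, is classical [9]. Zheng and Proutiere [10] apply blocking to thinned calibration sets. Ye et al. make every selected observation independent by a sequential Berbee coupling.

Barber and Pananjady [11] obtain a non-cumulative mixing cost for unweighted coverage on stationary series by switching whole blocks. Proposition 1 is in the same spirit, but treats single swaps and allows weights and drift. For independent observations, its swap estimate is contained in [5, Lemma 1].

### 2.3. Method Choice and Novelty

Table 1 shows which steps are removed and which are inherited.

**Table 1.** Ingredients of the earlier proofs and of the present ones.

| Ingredient | Used in | Here |
|---|---|---|
| Oracle on $n+1$ points, which must be measurable and feasible | [2–4,6] | Removed |
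| Comparison of the oracle with the deployed threshold | [2–4,6] | Replaced by a minimum of $n+1$ numbers |
| Comparison of one calibration weight with the test weight | [4,5] | Kept |
| Total-variation change of measure | [2,4,5] | Kept, and applied to the deployed loss |
| Berbee coupling across all $n$ gaps | [2] | Replaced by at most three cuts |
| Optimal coupling of marginals | [2] | Removed |

## 3. Preliminaries and Assumptions

### 3.1. Data and Dependence

Let $Z=(Z_1,\dots,Z_{n+1})$ have law $P$ on a product $\mathcal Z^{n+1}$ of measurable spaces. The last coordinate is the test observation. Let $\sigma_i$ transpose $i$ and $n+1$, acting on indices and on vectors, so that $\sigma_{n+1}$ is the identity. Write $P^{(i)}$ for the law of $\sigma_iZ$ and $P_i$ for the law of $Z_i$. Total variation is $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Definition 1** (Mixing coefficients)**.** For a process $(Y_t)$, let

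$$\beta(q)=\sup\ \tfrac12\sum_{k,l}\big|\mathbb P(A_k\cap C_l)-\mathbb P(A_k)\mathbb P(C_l)\big|.$$

The supremum runs over all times $t$ and all finite partitions $\{A_k\}\subset\sigma(Y_s:s\le t)$ and $\{C_l\}\subset\sigma(Y_s:s\ge t+q)$.

### 3.2. Assumptions

Fix a target $\alpha\ge0$. As in [2], the trained forecaster is held fixed.

**Assumption 1** (Loss)**.** The map $(\lambda,z)\mapsto\ell_\lambda(z)$ from $[0,\infty]\times\mathcal Z$ to $[0,B]$ is measurable. It is non-increasing and right-continuous in $\lambda$, and $\ell_\infty\le\alpha$.

**Assumption 2** (Weights)**.** The weights $w_1,\dots,w_{n+1}$ are fixed non-negative numbers with sum one.

Set $\varepsilon=\max_{1\le j\le n+1}w_j-w_{n+1}\ge0$. Remark 1 treats predictable weights.

## 4. Methodology

### 4.1. The Tail-Severity Loss

In [2], an observation $z$ determines a realised loss $L$, a value-at-risk forecast $V$, an inflation scale $s>0$, and a predicted gap $g>0$ between expected shortfall and value-at-risk. For $a,b\ge0$ and a cap $M>0$, the calibration loss is

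$$\ell_\lambda=a\,\mathbf 1\{S_\lambda>0\}+b\min(S_\lambda,M),\qquad S_\lambda=\frac{(L-V-\lambda s)_+}{g}. \tag{2}$$

The severity $S_\lambda$ is continuous and non-increasing in $\lambda$, and the indicator equals $\mathbf 1\{\lambda<(L-V)/s\}$. Hence Assumption 1 holds with $B=a+bM$ and $\ell_\infty=0$.

### 4.2. Weighted Calibration

For $z\in\mathcal Z^{n+1}$, let $\widehat\lambda(z)$ be the infimum of those $\lambda\in[0,\infty)$ for which

$$\sum_{j=1}^n w_j\,\ell_\lambda(z_j)+w_{n+1}B\le\alpha, \tag{3}$$

with $\inf\emptyset=\infty$. By monotonicity and right-continuity, (3) holds at a finite $\lambda$ exactly when $\widehat\lambda(z)\le\lambda$. Thus $\widehat\lambda$ is measurable and satisfies (3) whenever it is finite. Inside expectations, $\widehat\lambda$ means $\widehat\lambda(Z)$.

## 5. Theoretical Analysis

### 5.1. The Weighted Master Bound

**Theorem 1.** *Under Assumptions 1 and 2, for every law $P$,*

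$$\mathbb E\big[\ell_{\widehat\lambda}(Z_{n+1})\big]\le\alpha+B\varepsilon+B\sum_{i=1}^n w_i\,d_{\rm TV}\big(P,P^{(i)}\big). \tag{4}$$

*In particular, (1) holds whenever $w_i\le w_{n+1}$ for all $i$.*

**Proof.** Let $f(z)=\ell_{\widehat\lambda(z)}(z_{n+1})$. Fix $z$, choose $k\in\{1,\dots,n+1\}$ minimising $\widehat\lambda(\sigma_kz)$, and call the minimum $t$. Put $v_j=\ell_t(z_j)$. By monotonicity, $f(\sigma_jz)\le v_j$ for every $j$.

If $t=\infty$, every $v_j$ is at most $\alpha$. Otherwise (3) holds at $t$ for the sample $\sigma_kz$, that is, $\sum_{j\le n}w_jv_{\sigma_k(j)}+w_{n+1}B\le\alpha$. Subtracting and using $v_k\le B$ gives

$$\sum_{j=1}^{n+1}w_jv_j-\alpha\ \le\ w_k(v_k-v_{n+1})-w_{n+1}(B-v_{n+1})\ \le\ (w_k-w_{n+1})(B-v_{n+1})\ \le\ B\varepsilon. \tag{5}$$

In both cases,

$$\sum_{i=1}^{n+1}w_i\,f(\sigma_iz)\le\alpha+B\varepsilon\qquad\text{for every }z. \tag{6}$$

Since $0\le f\le B$,

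$$\mathbb Ef(Z)-\mathbb Ef(\sigma_iZ)=\int_0^B\big[P(f>u)-P^{(i)}(f>u)\big]\,du\le B\,d_{\rm TV}\big(P,P^{(i)}\big). \tag{7}$$

Multiply (7) by $w_i$, sum over $i\le n+1$, and use (6) and $P^{(n+1)}=P$. □

Uniform weights have $\varepsilon=0$, so (4) gives [2, Theorem 2] exactly as printed. If the data are also exchangeable, all swap distances vanish and we obtain [2, Theorem 1].

**Remark 1** (Predictable weights)**.** Data-dependent weights are handled in [2,4,5] by conditioning on information that fixes them. Theorem 1 holds for every law, so it applies with $P$ equal to the conditional law.

If one conditions on the whole past, as suggested in [2], the term $B\varepsilon$ can be dropped. The calibration values $z_i$ and the threshold $\widehat\lambda$ are then constants. The argument of (7), with this constant threshold, gives

$$\mathbb E\,\ell_{\widehat\lambda}(Z_{n+1})\le\ell_{\widehat\lambda}(z_i)+B\,d_{\rm TV}(P,P^{(i)}),\qquad i\le n.$$

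Average these inequalities with weights $w_i$, giving weight $w_{n+1}$ to the trivial bound $B$. Then (3) yields (1) if $\widehat\lambda<\infty$, and $\ell_\infty\le\alpha$ yields it otherwise. This reading says little in practice, since each swap distance with $i\le n$ equals one when the conditional test law has no atoms.

### 5.2. Regime Drift and Mixing

Now let $Z_j=Y_{t_j}$ for fixed times $t_1<\dots<t_{n+1}$, with gaps $q_j=t_{j+1}-t_j$. A swap moves only two observations, so only those two need to be detached from the rest. For $i\le n$, define

$$J_i=\{i-1,\,i,\,n\}\setminus\{0\},\qquad c_i=\sum_{j\in J_i}\beta(q_j).$$

Since $J_i$ is a set, a repeated index is counted once.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\mathbb E\big[\ell_{\widehat\lambda}(Z_{n+1})\big]\le\alpha+B\varepsilon+2B\sum_{i=1}^n w_i\,d_{\rm TV}(P_i,P_{n+1})+2B\sum_{i=1}^n w_i\,c_i. \tag{8}$$

**Proof.** Write $P_{u:v}$ for the law of $(Z_u,\dots,Z_v)$. For $u\le j<v$,

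$$d_{\rm TV}\big(P_{u:v},\,P_{u:j}\otimes P_{j+1:v}\big)\le\beta(q_j). \tag{9}$$

Indeed, Definition 1 bounds the difference of these two measures on any union of cells of a finite product partition. Such unions form an algebra generating the product $\sigma$-field, and the bound extends by the monotone class theorem.

Fix $i\le n$ and, omitting empty blocks, set

$$Q=P_{1:i-1}\otimes P_{n+1}\otimes P_{i+1:n}\otimes P_{n+1}.$$

To pass from $P$ to $Q$, make the cut (9) at each $j\in J_i$ and then replace the factor $P_i$ by $P_{n+1}$. By Fubini's theorem, common product factors do not increase total variation. Hence $d_{\rm TV}(P,Q)\le c_i+d_{\rm TV}(P_i,P_{n+1})$.

The law $Q$ is invariant under $\sigma_i$, so it is equally far from $P$ and from $P^{(i)}$. Therefore

$$d_{\rm TV}\big(P,P^{(i)}\big)\le2c_i+2\,d_{\rm TV}(P_i,P_{n+1}).$$

Substitute this into (4). □

For any envelope $\bar\beta\ge\beta$, each $c_i$ is at most the cumulative cost $C_\beta=\sum_{j=1}^n\bar\beta(q_j)$ used in [2]. When $\varepsilon=0$, (8) therefore implies the first bound of [2, Proposition 1], without its coupling hypothesis.

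For the second bound, suppose that $P_i$ depends only on a fixed regime label $r_i$, and that any two regime laws are within $\Delta_{\rm reg}$ in total variation. Terms with $r_i=r_{n+1}$ contribute no drift, so

$$\sum_{i=1}^n w_i\,d_{\rm TV}(P_i,P_{n+1})\le\rho_w\Delta_{\rm reg},\qquad\rho_w=\sum_{i=1}^n w_i\mathbf 1\{r_i\ne r_{n+1}\}.$$

### 5.3. Heavy Tails

The truncation argument of [2] carries over. Let $\ell^{\rm unc}_\lambda$ be the loss (2) without its cap, and put $D=\varepsilon+\sum_{i\le n}w_i\,d_{\rm TV}(P,P^{(i)})$.

**Corollary 1.** *Suppose that Assumption 2 holds, that $D>0$, and that $\mathbb E[S_0(Z_{n+1})^p]\le\kappa$ for some $p>1$ and $0<\kappa<\infty$. If the loss (2) is calibrated with cap $M=(\kappa/D)^{1/p}$, then*

$$\mathbb E\big[\ell^{\rm unc}_{\widehat\lambda}(Z_{n+1})\big]\le\alpha+aD+\Big(1+\frac1p\Big)b\,\kappa^{1/p}D^{(p-1)/p}.$$

**Proof.** The tangent to $x^p$ at $M$ gives $(x-M)_+\le x^p/(pM^{p-1})$ for $x\ge0$. Since $S_{\widehat\lambda}\le S_0$, removing the cap adds at most $b\kappa/(pM^{p-1})=bMD/p$ to the risk. By Theorem 1, the capped risk is at most $\alpha+(a+bM)D$. Add the two bounds. □

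Since $1+1/p<p/(p-1)$, this implies [2, Corollary 1] when $\varepsilon=0$.

### 5.4. Necessity of the Weight Correction

**Proposition 2.** *For every $n\ge2$ there are independent and identically distributed observations, a loss of the form (2), fixed weights with $\varepsilon>0$, and a target $\alpha\ge B/(n+1)$ such that*

$$\mathbb E\big[\ell_{\widehat\lambda}(Z_{n+1})\big]=\alpha+\frac{n-1}{n+1}\,B\varepsilon.$$

**Proof.** Take $a=s=g=1$ and $b=V=0$, so that $B=1$ and $\ell_\lambda=\mathbf 1\{L>\lambda\}$. Let $L_1,\dots,L_{n+1}$ be independent and uniform on $(0,1)$, and set

$$w_1=\dots=w_n=\frac3{3n+1},\qquad w_{n+1}=\frac1{3n+1},\qquad\alpha=\frac4{3n+1}.$$

Constraint (3) permits at most one exceedance, so $\widehat\lambda$ is the second largest of $L_1,\dots,L_n$. The test value exceeds it exactly when it is among the two largest of all $n+1$ values, which has probability $2/(n+1)$. As $\varepsilon=2/(3n+1)$,

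$$\frac2{n+1}-\frac4{3n+1}=\frac{n-1}{n+1}\,\varepsilon.\qquad\square$$

This example meets the assumptions of Theorem 3 and Proposition 1 of [2], including the budget condition $n\ge B/\alpha-1$. All its swap, drift and mixing terms are zero, yet its risk exceeds $\alpha$. Both statements are therefore false for unrestricted fixed weights. Letting $n\to\infty$ shows that the coefficient of $B\varepsilon$ in (4) and (8) cannot be lowered.

The faulty step in [2] is the weighted swap identity. The weighted oracle is unchanged when observations and their weights are transposed together, but $P^{(i)}$ transposes the observations alone.

## 6. Discussion

The correction applies to the weights proposed in [2, Equation (6)]. Before normalisation, a recent observation in the test regime receives weight close to $1+\eta$, while the test point receives weight one. Take the reported boost $\eta=2$ and half-life 250, with two same-regime observations of ages one and two. Both unnormalised weights lie in $[2.9,3]$. With the data and loss of Proposition 2 and $\alpha=0.6$, constraint (3) again permits at most one exceedance, so the risk is $2/3>\alpha$.

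Giving the test point the unnormalised weight $1+\eta$ restores $\varepsilon=0$. This is the convention of [4,5], and Opoku and Banahene [12] make a similar adjustment for coverage.

The shorter mixing proof also gives a stronger bound. With equal spacing $q$, the mixing term of [2] is $2Bn\bar\beta(q)(1-w_{n+1})$, which grows with the calibration size. The corresponding term in (8) is at most $6B\beta(q)$ for every $n$.

As in [2], these guarantees concern the surrogate loss rather than the error of the expected-shortfall forecast. The realised-path and online results [2, Theorems 4 and 5] do not depend on the master bound and are not treated here.

## 7. Conclusions

For bounded, non-increasing, right-continuous losses and fixed weights, the weighted conformal risk bound follows from the calibration constraint at the smallest held-out threshold and one change of measure. It takes the published form when the test weight is largest. In general it needs the term $B\varepsilon$, whose coefficient is optimal. The regime-and-mixing bound then follows by detaching only the two swapped observations.
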